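\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\vb}[1]{\boldsymbol{#1}}
\newcommand{\A}{\vb A}
\newcommand{\xs}{\vb x^\star}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Bagging Improves the Tuned Lasso by at Most a Factor of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An average of Lasso solutions computed on resampled measurements can be more accurate than the best Lasso solution computed on all of them. We ask how large this advantage can be, and answer exactly for Gaussian sensing matrices of proportional dimensions. With $K$ estimates, Bagging divides the mean squared error of the optimally tuned Lasso by at most $3K/(K+2)$. The bound holds for every signal distribution with finite variance, positive noise level, number of measurements per unknown, penalty, and sampling ratio $L/m$, with or without replacement. The gain in recovered SNR is therefore below $10\log_{10}3\approx4.77$ dB.

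The constant is the best possible for every $K$. It reflects a limitation of resampling: on the examples that approach it, ridge regression outperforms every bagged Lasso by an unbounded factor.
\end{abstract}

\section{Introduction}
Sparse regression estimates a signal $\xs\in\mathbb R^n$ from $m$ noisy measurements $\vb y=\A\xs+\vb z$. The standard estimator is the Lasso~\cite{lasso},
\begin{equation}\label{eq:lasso}
\min_{\vb x}\ \lambda\|\vb x\|_1+\tfrac12\|\vb y-\A\vb x\|_2^2 .
\end{equation}
Bagging~\cite{bagging} solves this problem on $K$ random samples of $L$ measurements each and averages the solutions. Liu, Chin and Tran~\cite{liu} proposed tuning the ratio $L/m$. Their simulations show that Bagging can beat \eqref{eq:lasso} even when $\lambda$ is optimized for both methods, for instance by raising the recovered SNR from $0.12$ dB to $0.56$ dB. In their error bound, a smaller $L$ reduces the noise term by $\sqrt{L/m}$ and worsens a restricted isometry constant. The bound does not say how large the net benefit can become.

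Later work gives formulas for the error. Obuchi and Kabashima~\cite{obuchi} derived scalar equations for the bootstrapped Lasso by methods of statistical physics. Takahashi~\cite{takahashi} optimized these equations numerically and found the largest gains for less sparse signals. The closest work to ours is that of Koriyama, Patil, Du, Tan and Bellec~\cite{koriyama}. They proved an exact risk formula for sampling without replacement, and showed numerically that a tuned Lasso ensemble can significantly outperform the tuned Lasso. For ridge penalties, resampling is analyzed in~\cite{patil,du,clarte}, and in the isotropic linear model the best ensemble only matches tuned ridge regression. For the Lasso, we know of no earlier upper bound on the gain that holds for all signals.

Throughout, \textbf{the gain of Bagging is the limiting error of the optimally tuned Lasso divided by that of the bagged Lasso}.
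{\it (i)} We prove that the gain is at most $3K/(K+2)$.
{\it (ii)} We construct problems whose gain approaches this value, and problems with $m<n$ whose gain approaches $2K/(K+1)$.
{\it (iii)} We deduce that no choice of sampling ratio can bring the bagged Lasso within a constant factor of ridge regression on all problems.
The main new ingredient is Lemma~\ref{lem:key}, which bounds the error of optimal soft thresholding in terms of the bias and the selection probabilities of a bagged estimate.

\section{Setting: Bagging with General Resampling}
Let $m,n\to\infty$ with $m/n\to\delta\in(0,\infty)$. The entries of $\A$ are i.i.d.\ $\mathcal N(0,1/n)$, and those of $\vb z$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The entries of $\xs$ are i.i.d.\ copies of a variable $X$ with $0<\E X^2<\infty$. These three objects are independent.

Let $w_i^j\ge0$ be the weight of measurement $i$ in sample $j$, such as the number of times it is drawn. For fixed $K$ and $\lambda>0$, let $\vb x_j^B$ be any minimizer of
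\begin{equation}\label{eq:F}
F_j(\vb x)=\lambda\|\vb x\|_1+\frac12\sum_{i=1}^m w_i^j(\vb y-\A\vb x)_i^2,
\qquad\text{and let}\qquad \vb x^B=\frac1K\sum_{j=1}^K\vb x_j^B .
\end{equation}
The weights are independent of $(\A,\xs,\vb z)$. We assume that the empirical law of $(w_i^1,\dots,w_i^K)_{i\le m}$ converges weakly, in probability, to that of $K$ independent copies of a variable $W\ge0$ with $\P(W>0)>0$. If $L/m\to\beta$, \textbf{sampling with replacement gives $W\sim\mathrm{Poisson}(\beta)$, and sampling without replacement gives $W\sim\mathrm{Bernoulli}(\beta)$}. The choice $W\equiv1$ gives \eqref{eq:lasso}.

We write $\MSE_K$ for the limit in probability of $\|\vb x^B-\xs\|_2^2/n$, which exists by Theorem~\ref{th:limit}. We write $\MSE^*$ for the infimum of this limit over $\lambda>0$ when $W\equiv1$. The gain is $\MSE^*/\MSE_K$.

\section{Preliminaries}
We collect standard facts about soft thresholding and Hermite expansions. We then state two results on Gaussian matrices, which are used only in the Appendix.

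\subsection{Soft Thresholding}
Let $Z\sim\mathcal N(0,1)$, with density $\phi$ and distribution function $\Phi$. For $\alpha\ge0$, let $\eta_\alpha(y)=\mathrm{sign}(y)(|y|-\alpha)_+$ and $\psi_\alpha(y)=y-\eta_\alpha(y)$. With $Y=x+Z$, define
\[
p_\alpha(x)=\P(|Y|<\alpha),\quad h_\alpha(x)=\E\psi_\alpha(Y),\quad
s_\alpha(x)=\E\psi_\alpha(Y)^2,\quad r_\alpha(x)=\E(\eta_\alpha(Y)-x)^2 .
\]
The function $h_\alpha$ is odd and the others are even. Differentiation and Gaussian integration by parts give the familiar identities (see~\cite{dj})
\begin{equation}\label{eq:stein}
r_\alpha=1-2p_\alpha+s_\alpha,\quad h_\alpha'=p_\alpha,\quad r_\alpha'(x)=2xp_\alpha(x),\quad
h_\alpha(\infty)=\alpha,\quad r_\alpha(\infty)=1+\alpha^2 .
\end{equation}
The function $p_\alpha$ is log-concave and decreases on $[0,\infty)$. Hence $r_\alpha$ is increasing and concave as a function of $x^2$, and $r_\alpha(x)\le r_\alpha(0)+x^2$. For $0<t\le1$, concavity gives
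\begin{equation}\label{eq:tangent}
t\,r_\alpha(x/\sqrt t)\ \le\ t\,r_\alpha(x)+(1-t)x^2p_\alpha(x)\ \le\ t\,r_\alpha(0)+r_\alpha(x)-r_\alpha(0).
\end{equation}
At the origin, $r_\alpha(0)=2(1+\alpha^2)\Phi(-\alpha)-2\alpha\phi(\alpha)$. For $\alpha>0$, Birnbaum's inequality~\cite{birnbaum} and Laplace's continued fraction give
\[
(\alpha^2+2)^{-1/2}\le\Phi(-\alpha)/\phi(\alpha)\le(\alpha^2+2)/(\alpha^3+3\alpha)<1/\alpha .
\]
Consequently,
\begin{equation}\label{eq:mills}
r_\alpha(0)<1-p_\alpha(0),\qquad r_\alpha(0)\le\frac{4\phi(\alpha)}{\alpha^3+3\alpha},\qquad
(1-p_\alpha(0))^2\ge\frac{4\phi(\alpha)^2}{\alpha^2+2}.
\end{equation}

\subsection{Correlation of Two Thresholded Estimates}
Fix $\kappa>0$ and a variable $V$ with $\E V^2<\infty$. Let $Z_1,Z_2$ be jointly Gaussian with mean zero, unit variances and correlation $\rho\in[0,1]$, independent of $V$. Define
\[
C(\rho)=\E\big[(\eta_\kappa(V+Z_1)-V)(\eta_\kappa(V+Z_2)-V)\big],
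\]
\begin{equation}\label{eq:stats}
q=\E[1-p_\kappa(V)],\qquad Q=\E(1-p_\kappa(V))^2,\qquad H=\E h_\kappa(V)^2,\qquad D=q-C(1).
\end{equation}
Then $Q\ge q^2$, and $D=\E[p_\kappa(V)-s_\kappa(V)]$ by \eqref{eq:stein}.

Let $c_k(x)$ be the coefficients of $\eta_\kappa(x+Z)-x$ in the orthonormal Hermite basis. Integration by parts and Parseval's identity give
\begin{equation}\label{eq:hermite}
c_0=-h_\kappa,\quad c_1=1-p_\kappa,\quad c_2=-p_\kappa'/\sqrt2,\quad
\sum_{k\ge0}c_k^2=r_\kappa,\quad\sum_{k\ge1}kc_k^2=1-p_\kappa .
\end{equation}
By Mehler's formula, $C(\rho)=\sum_k\rho^k\E c_k(V)^2$. In particular,
\begin{equation}\label{eq:C}
C(\rho)\ge H+\rho Q,\qquad 0\le C'(\rho)\le q .
\end{equation}

\subsection{State Evolution and Gaussian Comparison}
Consider finitely many recursions, indexed by $j$ and driven by the same matrix:
\[
\vb g_j^t=\A\vb e_j^t-a_j^t\vb f_j^{t-1},\qquad
\vb v_j^{t+1}=\A^\top\vb f_j^t-\tilde a_j^t\vb e_j^t,\qquad \vb f_j^{-1}=\vb0 .
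\]
Here $\vb e_j^t$ is a coordinatewise function of $\vb v_j^t$ and of side information, and $\vb f_j^t$ is such a function of $\vb g_j^t$. These functions are continuous, of at most linear growth, and uniformly Lipschitz in the iterate. The numbers $a_j^t$ and $\tilde a_j^t$ are the limits of their respective divergences divided by $n$. The side information includes $\vb v_j^0$ and is independent of $\A$. Its empirical laws converge together with their second moments.

\begin{theorem}[State evolution~\cite{jm,gb}]\label{th:se}
For any fixed number of steps, the joint empirical laws of the iterates and side information converge in probability, together with their second moments. In the limits, the families $(g_j^t)$ and $(v_j^{t+1})$, $t\ge0$, are centered Gaussian and independent of the side information, with
\[
\E g_j^tg_l^{t'}=\lim\langle\vb e_j^t,\vb e_l^{t'}\rangle/n,\qquad
\E v_j^{t+1}v_l^{t'+1}=\lim\langle\vb f_j^t,\vb f_l^{t'}\rangle/n .
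\]
\end{theorem}

\begin{theorem}[Gordon's inequality, in the form of~\cite{toh}]\label{th:gordon}
Let $\vb e$ and $\vb g$ range over compact sets, and let $\varphi(\vb e,\vb g)$ be continuous. For independent standard Gaussian vectors $\vb G\in\mathbb R^m$ and $\vb\xi\in\mathbb R^n$ and any real $\ell$,
\[
\P\Big\{\min_{\vb e}\max_{\vb g}\,[\vb g^\top\A\vb e+\varphi]<\ell\Big\}
\le2\,\P\Big\{\min_{\vb e}\max_{\vb g}\Big[\frac{\|\vb e\|_2\,\vb g^\top\vb G-\|\vb g\|_2\,\vb\xi^\top\vb e}{\sqrt n}+\varphi\Big]\le\ell\Big\}.
\]
\end{theorem}

\section{Theoretical Results on the Largest Gain of Bagging}
\subsection{Error Bounds for All Sampling Ratios}
The following two theorems are the main results.

\begin{theorem}[Bagging: Upper bound on the gain]\label{th:main}
For every $X,\sigma,\delta,W,\lambda$ and $K$ as in Section II,
\[
\frac{\MSE^*}{\MSE_K}\le\frac{3K}{K+2}.
\]
\end{theorem}

\begin{theorem}[Bagging: Sharpness]\label{th:sharp}
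Fix $K$, and sample either with or without replacement. The supremum of the gain over $X,\sigma,\delta,\lambda$ and $L/m$ equals $3K/(K+2)$. The supremum restricted to $\delta<1$ is at least $2K/(K+1)$.
\end{theorem}

The proofs start from a formula for $\MSE_K$. Given $\tau,\kappa,\chi>0$, put
\[
V=\frac X\tau,\qquad N=\frac{\sigma^2}{\tau^2},\qquad U=\frac{\chi W}{1+\chi W},\qquad c=\frac{(\E U)^2}{\E U^2}\le1,
\]
and define $C,q,Q,H,D$ from $V$ and $\kappa$ as above. Consider the system
\begin{equation}\label{eq:system}
\delta\,\E U=q,\qquad\delta c=N+C(1),\qquad\lambda=\kappa\tau q/\chi .
\end{equation}
Since $\E U^2<\E U$, every solution satisfies
\begin{equation}\label{eq:budget}
q<\delta c,\qquad\text{or equivalently}\qquad N>D .
\end{equation}
For sampling without replacement, $\delta c=\lim L/n$. In that case \eqref{eq:budget} expresses that a Lasso solution has fewer nonzero entries than measurements. This constraint is what limits the gain.

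\begin{theorem}[Bagging: Limiting error]\label{th:limit}
System \eqref{eq:system} has a solution for every $\lambda>0$. For any solution, the equation $\delta\rho=N+C(\rho)$ has a unique root $\rho\in[0,1]$, and
\begin{equation}\label{eq:mse}
\MSE_K=\tau^2\Big[\frac1K\,C(1)+\frac{K-1}K\,C(\rho)\Big].
\end{equation}
\end{theorem}

This formula is due to~\cite{bm} for $W\equiv1$ and to~\cite{koriyama} for Bernoulli weights. For Poisson weights, it is the prediction of~\cite{obuchi,takahashi}. The Appendix proves the version needed here.

To describe the tuned Lasso, let
\[
M(t)=\inf_{\alpha\ge0}\ t\,\E r_\alpha(X/\sqrt t)
\]
be the least error of soft thresholding at noise variance $t$. As $r_\alpha$ is concave in $x^2$, the function $M$ is concave. It is nonnegative on $(0,\infty)$, and therefore nondecreasing. Also, $M(t)/t$ is nonincreasing and $M\le\E X^2$. There is thus a unique $t_*>0$ with $\delta t_*=\sigma^2+M(t_*)$, and
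\begin{equation}\label{eq:tstar}
\sigma^2+M(t)>\delta t\quad\Longleftrightarrow\quad t<t_* .
\end{equation}
The next lemma is a form of the known optimal tuning rule~\cite{dmm,mousavi}. It is also proved in the Appendix.

\begin{lemma}[Tuned Lasso]\label{lem:tuned}
We have $\MSE^*=M(t_*)=\delta t_*-\sigma^2$. For every $W$ and every solution of \eqref{eq:system}, $t_*\le\tau^2$ and $\MSE^*\le\tau^2C(1)$.
\end{lemma}

\subsection{Proof of the Upper Bound}
We first compare several quantities with the bias $h_\kappa$. Write $\Delta_\alpha=1+\alpha^2-r_\alpha(0)$ and $\mu=\E|Z|=\sqrt{2/\pi}$.

\begin{lemma}[Comparison with the bias]\label{lem:bias}
For $x\ge0$ and $\alpha\ge\kappa>0$,
\[
\text{(a) }|p_\kappa'(x)|\le h_\kappa(x),\qquad
\text{(b) }p_\kappa(0)\,x^2p_\kappa(x)\le h_\kappa(x)^2,
\]
\[
\text{(c) }r_\alpha(x)-r_\alpha(0)\le\frac{\Delta_\alpha}{\kappa^2}\,h_\kappa(x)^2,\qquad
\text{(d) }\Delta_\kappa\ge2\mu\kappa .
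\]
\end{lemma}
\begin{proof}
(a) We have $0\le-p_\kappa'(x)=xp_\kappa(x)-\E[Y;|Y|<\kappa]\le xp_\kappa(x)\le h_\kappa(x)$.

(b) By log-concavity and Jensen's inequality,
\[
h_\kappa(x)=x\int_0^1p_\kappa(vx)\,dv\ge x\int_0^1p_\kappa(0)^{1-v}p_\kappa(x)^v\,dv\ge x\sqrt{p_\kappa(0)p_\kappa(x)} .
\]

(c) The density of $|Y|$ is $2\phi(y)e^{-x^2/2}\cosh(xy)$, which has a monotone likelihood ratio in $x\ge0$. Therefore $p_\kappa/p_\alpha=\P(|Y|<\kappa\mid|Y|<\alpha)$ is nonincreasing in $x$. So is $h_\kappa(x)/x$. The right side of (c) minus the left side vanishes at $0$ and at $\infty$, and has derivative
\[
2xp_\alpha(x)\Big[\frac{\Delta_\alpha}{\kappa^2}\,\frac{h_\kappa(x)}x\,\frac{p_\kappa(x)}{p_\alpha(x)}-1\Big].
\]
The bracket is nonincreasing. The difference therefore first increases and then decreases, so it is nonnegative.

(d) By \eqref{eq:stein}, $\Delta_\kappa=\int_{\mathbb R}|x|p_\kappa(x)\,dx=\int_{-\kappa}^\kappa\E|y+Z|\,dy\ge2\mu\kappa$.
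\end{proof}

\begin{lemma}[Key inequality]\label{lem:key}
Let $\kappa>0$, and define \eqref{eq:stats} with $V=X$. For every $t\in(0,1]$,
\[
M(t)\le3H+t\,(Q+2qD_+).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:tangent} and Lemma~\ref{lem:bias}(c),
\begin{equation}\label{eq:line}
M(t)\le t\,r_\alpha(0)+\Delta_\alpha H/\kappa^2\qquad\text{for all }\alpha\ge\kappa .
\end{equation}
We choose the competing threshold according to $\bar p=p_\kappa(0)$. Note that $q\ge1-\bar p$.

\emph{Case 1: $\bar p\ge3/4$.} Here $\kappa>1.1$, because $p_{1.1}(0)<0.73$. Take $\alpha=\sqrt2\kappa$, so that $\Delta_\alpha\le1+2\kappa^2\le3\kappa^2$. We have $\kappa(2\kappa^2+3)/(\kappa^2+2)\ge1.1\cdot\frac53>\sqrt\pi$. Hence \eqref{eq:mills} gives
\[
r_\alpha(0)\le\frac{4\sqrt\pi\,\phi(\kappa)^2}{\kappa(2\kappa^2+3)}\le\frac{4\phi(\kappa)^2}{\kappa^2+2}\le(1-\bar p)^2\le Q .
\]
Now \eqref{eq:line} yields $M(t)\le tQ+3H$.

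\emph{Case 2: $1/3\le\bar p\le3/4$.} Take $\alpha=\kappa$. The first inequality in \eqref{eq:tangent} and Lemma~\ref{lem:bias}(b) give
\[
M(t)\le t\,C(1)+3(1-t)H .
\]
It suffices to prove $C(1)\le Q+2qD_++3H$. By \eqref{eq:hermite},
\[
\sum_{k\ge2}(k-1)\E c_k^2=q-(C(1)-H)=D+H .
\]
Lemma~\ref{lem:bias}(a) gives $\E c_2^2\le H/2$. Adding these two relations shows that $2\sum_{k\ge2}\E c_k^2\le D+\frac32H$. Therefore
\[
C(1)=H+Q+\sum_{k\ge2}\E c_k^2\le Q+\tfrac12D+\tfrac74H .
\]
This is enough, since $q\ge1/4$.

\emph{Case 3: $\bar p\le1/3$.} Here $\kappa<1/2$, because $p_{1/2}(0)>0.38$. Put $\theta=3\kappa^2/\Delta_\kappa$. By Lemma~\ref{lem:bias}(d), $\theta\le3\kappa/(2\mu)\le1.89\kappa<1$. The threshold $0$ gives $M(t)\le t$. Average this bound, with weight $1-\theta$, and \eqref{eq:line} at $\alpha=\kappa$, with weight $\theta$. The result is
\begin{equation}\label{eq:small}
M(t)\le3H+t\,(1-3\kappa^2+\theta\kappa^2).
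\end{equation}
Let $P=1-q$. Then $P\le\mu\kappa$ and $D\ge P-\kappa^2$. If $P\le\kappa^2$, we have $Q\ge(1-\kappa^2)^2$. Otherwise,
\[
Q+2qD_+\ge q^2+2q(P-\kappa^2)=(1-\kappa^2)^2-(P-\kappa^2)^2 .
\]
In both situations,
\[
Q+2qD_+\ge(1-\kappa^2)^2-\kappa^2(\mu-\kappa)^2=1-3\kappa^2+(1-\mu^2+2\mu\kappa)\kappa^2 .
\]
Finally, $1-\mu^2+2\mu\kappa\ge0.36+1.59\kappa\ge1.89\kappa\ge\theta$. The claim follows from \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take a solution of \eqref{eq:system}. Dividing $X,\sigma,\lambda$ by $\tau$ does not change the gain, so assume $\tau=1$. Put $R=C(\rho)$, so that $\delta\rho=N+R$. We claim that $\MSE^*\le3R$.

Suppose that $3R<\MSE^*$, and let $t=(N+3R)/\delta$. Lemma~\ref{lem:tuned} gives $t<t_*\le1$ and $3R<C(1)$. By \eqref{eq:tstar},
\begin{equation}\label{eq:contra}
M(t)>\delta t-N=3R .
\end{equation}
On the other hand, $N\ge D_+$ by \eqref{eq:budget}, and $D+C(1)=q$. Hence
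\[
3\rho=t\Big(1+\frac{2N}{N+3R}\Big)\ge t\Big(1+\frac{2N}{N+C(1)}\Big)\ge t\Big(1+\frac{2D_+}q\Big).
\]
Using \eqref{eq:C}, then $Q\ge q^2$, and then Lemma~\ref{lem:key}, we get
\[
3R\ge3H+3\rho Q\ge3H+t\,(Q+2qD_+)\ge M(t).
\]
This contradicts \eqref{eq:contra} and proves the claim. Since also $C(1)\ge\MSE^*$, formula \eqref{eq:mse} gives
\[
\MSE_K\ge\Big(\frac1K+\frac{K-1}{3K}\Big)\MSE^*=\frac{K+2}{3K}\,\MSE^* .\qedhere
\]
\end{proof}

\subsection{Consequences for the Choice of Parameters}
The largest possible improvement in recovered SNR is $1.76$ dB for $K=2$, $4.49$ dB for $K=30$, and $4.69$ dB for $K=100$. These limits already allow the best choice of $L/m$ and $\lambda$. In particular, the factor $\sqrt{L/m}$ in the bound of~\cite{liu} cannot produce a correspondingly large improvement as $L/m\to0$.

The constant does not depend on $\sigma$. Thus, as $\sigma\to0$, the limiting error of tuned Bagging tends to zero only if that of the tuned Lasso does, and it cannot do so at a faster rate. This remains true when $K$, $L/m$ and $\lambda$ are chosen as functions of $\sigma$.

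\section{Extremal Examples}
The examples have almost square matrices and entries far from zero. The tuned Lasso is then no better, to first order, than a single estimate in the ensemble. We arrange for the errors of two estimates to have correlation close to $1/3$.

\subsection{Performance of Bagging and the Tuned Lasso}
\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Let $X=\pm\zeta$ with equal probabilities. All asymptotic notation in this proof refers to $\zeta\to\infty$. Set $\tau=1$, $\kappa=\phi(\zeta)/\zeta$, $P=p_\kappa(\zeta)$ and $q=1-P$. Since $\kappa\zeta\to0$,
\[
P\sim2\phi(\zeta)^2/\zeta,\qquad s_\kappa(\zeta)\le\kappa^2=o(P).
\]
We define two families, one with $\delta_0=1+P$ and one with $\delta_0=1-P^2$. In both, $q/\delta_0\in(0,1)$. Choose $\beta=\lim L/m$ so that $\P(W>0)=q/\delta_0$, which is possible for either sampling method. For $\chi>0$, define
\[
\delta=q/\E U,\qquad\sigma^2=\delta c-C(1),\qquad\lambda=\kappa q/\chi .
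\]
Then $\sigma^2>D=P-s_\kappa(\zeta)>0$ for large $\zeta$, and \eqref{eq:system} holds. As $\chi\to\infty$ with $\zeta$ fixed, $U\to\mathbf 1_{\{W>0\}}$, so $\delta\to\delta_0$ and $\sigma^2\to D$. We can therefore choose $\chi=\chi(\zeta)$ so that
\[
\delta=\delta_0+o(P^2),\qquad\sigma^2\sim P .
\]
In particular, $\delta>1$ in the first family and $\delta<1$ in the second.

\emph{Error of Bagging.} We have $\eta_\kappa(X+Z)-X=Z-\psi_\kappa(X+Z)$ and $|\psi_\kappa|\le\kappa$. Integration by parts gives $C(\rho)=\rho(1-2P)+O(\kappa^2)$, uniformly in $\rho$. The equation for $\rho$ becomes
\[
\rho\,(\delta-1+2P)=(1+o(1))P .
\]
Thus $\rho\to1/3$ in the first family and $\rho\to1/2$ in the second. By \eqref{eq:mse}, $\MSE_K$ tends to $(K+2)/(3K)$ and $(K+1)/(2K)$, respectively.

\emph{Error of the tuned Lasso.} For all large $x$ and every $\alpha\ge0$, we claim that
\begin{equation}\label{eq:nogain}
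1-r_\alpha(x)=2p_\alpha(x)-s_\alpha(x)\le8e^2\phi(x)^2 .
\end{equation}
Since $\P(Y\ge x)=1/2$, we have $s_\alpha(x)\ge\min(\alpha,x)^2/2$. If $\alpha\le1/x$, then $p_\alpha(x)\le2e\alpha\phi(x)$, and maximizing $4e\alpha\phi(x)-\alpha^2/2$ gives \eqref{eq:nogain}. If $1/x<\alpha\le x/2$, then $2p_\alpha(x)\le2\Phi(-x/2)\le1/(2x^2)\le s_\alpha(x)$. If $\alpha>x/2$, then $s_\alpha(x)\ge x^2/8\ge2$. This proves the claim.

Fix $t\in(0,1)$. As $\phi(\zeta/\sqrt t)^2=o(P)$, inequality \eqref{eq:nogain} gives $M(t)\ge t-o(P)$. In both families,
\[
\sigma^2+M(t)-\delta t\ge(1-t-o(1))P>0 .
\]
By \eqref{eq:tstar} and Lemma~\ref{lem:tuned}, $t<t_*\le1$ for large $\zeta$. Hence $t_*\to1$ and $\MSE^*=\delta t_*-\sigma^2\to1$. The gains tend to $3K/(K+2)$ and $2K/(K+1)$. Theorem~\ref{th:main} supplies the matching upper bound for the first statement.
\end{proof}

\subsection{Comparison with Ridge Regression}
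The limiting error $E$ of optimally tuned ridge regression is determined by $\delta t=\sigma^2+E$ and $E=t\,\E X^2/(t+\E X^2)$, with $t>0$~\cite{tse}. In the first family, $\delta>1$, so
\[
\sigma^2\ge t-E=tE/\zeta^2\ge E^2/\zeta^2 .
\]
It follows that $E\le\sigma\zeta\to0$. On the same problems, Theorem~\ref{th:main} shows that every bagged Lasso, whatever its $W$, $\lambda$ and $K$, has error at least $1/3-o(1)$. Changing the penalty can therefore achieve an unbounded improvement that resampling cannot.

\section{Conclusion}
For Gaussian sensing matrices of proportional dimensions, the largest gain of Bagging over the tuned Lasso is exactly $3K/(K+2)$, in the sense of a supremum. The upper bound covers all sampling ratios and general resampling weights.

Our extremal signals are dense, and each extremal sample contains almost every measurement. This means $L/m\to1$ without replacement and $L/m\to\infty$ with replacement. Smaller constants may hold at a fixed sparsity level or a fixed sampling ratio. For $m<n$ we have placed the best constant between $2K/(K+1)$ and $3K/(K+2)$, but have not determined it. We make no claim about correlated sensing matrices.

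\appendix[Proofs of Theorem~\ref{th:limit} and Lemma~\ref{lem:tuned}]
The methods here are established ones. We use message passing as a proof device as in~\cite{bm}, start it at its stationary law as in~\cite{dm}, and control near-minimizers by Gordon's inequality as in~\cite{mm}.

\begin{proof}[Proof of Theorem~\ref{th:limit}]
\emph{Step 1: Existence.} The set of $\chi>0$ with $\delta\E U<1$ is an interval $(0,\bar\chi)$. Fix $\chi$ in it and put $q=\delta\E U$. For each $\gamma\ge0$ there is a unique $\kappa>0$ with $\E p_\kappa(\gamma X)=1-q$. This $\kappa$ is continuous in $(\gamma,\chi)$ and nondecreasing in $\gamma$. Along this curve,
\[
\sigma^2\gamma^2+\E r_\kappa(\gamma X)=\sigma^2\gamma^2+2q-1+\E s_\kappa(\gamma X)
\]
increases strictly to infinity. Its value at $\gamma=0$ is less than $q$ by \eqref{eq:mills}, and $q<\delta c$. With $\tau=1/\gamma$, the first two equations of \eqref{eq:system} therefore have a unique solution $(\tau,\kappa)$, which is continuous in $\chi$.

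We have $C(1)\le r_\kappa(0)+\E X^2/\tau^2\le q+\E X^2/\tau^2$ and $\delta c-q\ge q\,\E[U(1-U)]$. Hence
\[
\frac{\sigma^2}\delta\le\tau^2\le\frac{\sigma^2+\E X^2}{q\,\E[U(1-U)]}.
\]
As $\chi\to0$, we have $q\to0$ and $\kappa\to\infty$, while $q/\chi$ stays bounded away from zero. Thus $\kappa\tau q/\chi\to\infty$. Now let $\chi\to\bar\chi$. If $\bar\chi<\infty$, then $q\to1$, $\kappa\to0$ and $\tau$ is bounded. If $\bar\chi=\infty$, then $\kappa$ is bounded, and $\tau^2=O(\chi)$ because $\chi\E[U(1-U)]$ increases with $\chi$. In either case $\kappa\tau q/\chi\to0$. By continuity, every $\lambda>0$ is attained.

Fix any solution of \eqref{eq:system}. By \eqref{eq:C} and \eqref{eq:budget}, both $T(\varrho)=(N+C(\varrho))/(\delta c)$ and $cT$ are contractions of $[0,1]$. The fixed point of $T$ is $1$, and the fixed point of $cT$ is the required $\rho$.

\emph{Step 2: A stationary recursion.} Let $\vb u_j$ have entries $\chi w_i^j/(1+\chi w_i^j)$, and let $\circ$ denote the entrywise product. Start from independent vectors $\vb v_j^0\sim\mathcal N(\vb0,\tau^2\vb I)$ and $\vb b_j^{-1}=\vb0$. Define
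\[
\vb x_j^t=\eta_{\kappa\tau}(\xs+\vb v_j^t),\qquad
\vb b_j^t=\vb y-\A\vb x_j^t+\vb u_j\circ\vb b_j^{t-1},\qquad
\vb v_j^{t+1}=\vb x_j^t-\xs+\A^\top(\vb u_j\circ\vb b_j^t)/q .
\]
This has the form of Theorem~\ref{th:se}, with $\vb e=\vb x-\xs$, $\vb g=\vb z-\vb b$, $\vb f=\vb u\circ\vb b/q$, $a=q$ and $\tilde a=-1$. Put $a_1^2=\tau^2C(1)$ and $S_1^2=\sigma^2+a_1^2=\delta c\tau^2$. By induction, each $b_j^t$ has limiting variance $S_1^2$, and each $v_j^t$ has limiting variance $\delta S_1^2\E U^2/q^2=\tau^2$.

The covariance formulas show that the correlation of $v_j^t$ and $v_l^t$, for $j\ne l$, starts at $0$ and evolves by $cT$. The correlation of $v_j^t$ and $v_j^{t+1}$ starts at $0$ and evolves by $T$. Letting $n\to\infty$ and then $t\to\infty$, we obtain
\begin{equation}\label{eq:amp}
\frac{\|\vb x_j^t-\xs\|_2^2}n\to a_1^2,\qquad
\frac{\langle\vb x_j^t-\xs,\vb x_l^t-\xs\rangle}n\to\tau^2C(\rho),\qquad
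\frac{\|\vb b_j^t-\vb b_j^{t-1}\|_2^2}n\to0 .
\end{equation}
It remains to show that $\|\vb x_j^t-\vb x_j^B\|_2^2/n\to0$ in the same sense. We drop the index $j$, except in $\vb x_j^B$.

\emph{Step 3: A point with small objective.} Write $\vb y-\A\vb x^t=(\vb1-\vb u)\circ\vb b^t+\vb d$, where $\vb d=\vb u\circ(\vb b^t-\vb b^{t-1})$. Choose $\omega$ with $\delta\,\P(W\ge\omega)<1/4$, and let $J=\{i:w_i\ge\omega\}$. With probability tending to one, $|J|\le n/4$, the norm of $\A$ is bounded, and its row submatrix $\A_J$ has least singular value at least $1/3$. Put $\tilde{\vb x}=\vb x^t+\A_J^\dagger\vb d_J$, with no correction if $J$ is empty.

Then $\|\tilde{\vb x}-\vb x^t\|_2\le3\|\vb d\|_2$. The residual of $\tilde{\vb x}$ differs from $(\vb1-\vb u)\circ\vb b^t$ by a vector of norm $O(\|\vb d\|_2)$, supported where $w_i<\omega$. Since $w_i(1-u_i)^2=u_i(1-u_i)/\chi$, we get
\[
F(\tilde{\vb x})/n\to\Psi:=\Psi_0+\lambda\E|\eta_{\kappa\tau}(X+\tau Z)|,\qquad
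\Psi_0=\frac{\delta S_1^2}{2\chi}\,\E[U(1-U)] .
\]

\emph{Step 4: A lower bound on spheres.} Fix $a>0$, and let $S=\sqrt{\sigma^2+a^2}$ and $\nu=q/\chi$. We have
\[
F(\xs+\vb e)=\max_{\vb g}\Big[\vb g^\top(\vb z-\A\vb e)-\sum_{w_i>0}\frac{g_i^2}{2w_i}\Big]+\lambda\|\xs+\vb e\|_1,
\]
where $\vb g$ is supported on $\{i:w_i>0\}$. Restricting $\vb g$ to the ball of radius $2\nu\tau\sqrt n$ can only lower the maximum. Apply Theorem~\ref{th:gordon} on the sphere $\|\vb e\|_2=a\sqrt n$, conditionally on the signal, noise and weights. In the comparison problem, choose $\vb g=S_1\,\vb u\circ(\vb z+a\vb G)/(S\chi)$. Then
\[
\frac{\vb g^\top(\vb z+a\vb G)}n\to\nu S_1S,\qquad
\frac{\|\vb g\|_2}{\sqrt n}\to\nu\tau,\qquad
\frac1n\sum_{w_i>0}\frac{g_i^2}{2w_i}\to\Psi_0 .
\]
Uniformly on the sphere, the comparison objective divided by $n$ is thus at least
\[
\nu S_1S-\Psi_0-\frac{\nu a^2}2+\frac1n\Big[\frac\nu2\|\vb e\|_2^2-\nu\tau\,\vb\xi^\top\vb e+\lambda\|\xs+\vb e\|_1\Big]-o_{\P}(1).
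\]
The bracket is $\nu$-strongly convex on $\mathbb R^n$. Its minimizer is $\eta_{\kappa\tau}(\xs+\tau\vb\xi)-\xs$, which has norm $(a_1+o_{\P}(1))\sqrt n$. Its minimum divided by $n$ tends to $\nu a_1^2/2-\nu\tau^2q+\Psi-\Psi_0$. System \eqref{eq:system} gives $\nu S_1^2-\nu\tau^2q=2\Psi_0$. Combining these facts yields
\begin{equation}\label{eq:sphere}
\min_{\|\vb e\|_2=a\sqrt n}\frac{F(\xs+\vb e)}n\ge\Psi+\frac\nu2\big[(a-a_1)^2-(S-S_1)^2\big]-o_{\P}(1).
\end{equation}
As $\sigma>0$, the last bracket is positive whenever $a\ne a_1$.

\emph{Step 5: Comparison with the minimizer.} Fix $0<\epsilon<a_1$. By \eqref{eq:sphere}, there is $\epsilon'>0$ such that, with probability tending to one, the convex set $\{F/n\le\Psi+\epsilon'\}$ misses both spheres of radii $(a_1\pm\epsilon)\sqrt n$ about $\xs$. For large $t$, this set contains $\tilde{\vb x}$, which lies between the spheres. The whole set therefore lies between them. It also contains $\vb x_j^B$ and $(\vb x_j^B+\tilde{\vb x})/2$. The parallelogram law gives
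\[
\|\vb x_j^B-\tilde{\vb x}\|_2^2/n\le4(a_1+\epsilon)^2-4(a_1-\epsilon)^2=16a_1\epsilon .
\]
Since $\epsilon$ is arbitrary, \eqref{eq:mse} follows from \eqref{eq:amp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tuned}]
Every solution of \eqref{eq:system} satisfies $\delta\tau^2\ge\sigma^2+\tau^2C(1)\ge\sigma^2+M(\tau^2)$. Hence $\tau^2\ge t_*$ and $\tau^2C(1)\ge M(t_*)$. It remains to show that the ordinary Lasso attains or approaches $M(t_*)$.

Suppose first that the infimum defining $M(t_*)$ is attained at some $\kappa\in[0,\infty)$. Let $\tau=\sqrt{t_*}$, and let $f$ be the density of $|V+Z|$. The derivative of $\E r_\kappa(V)$ in $\kappa$ is $2(\kappa q-f(\kappa))$. It is negative at zero, so $\kappa>0$ and $\kappa q=f(\kappa)$. Consequently,
\[
C(1)-q=\kappa^2q+\int_0^\kappa(y^2-1)f(y)\,dy=\int_0^\kappa y\,\big(f'(y)+yf(y)\big)\,dy\ge0,
\]
because $e^{y^2/2}f(y)$ is a positive mixture of the nondecreasing functions $\cosh(xy)$. Thus $0<q\le C(1)<\delta$. The choices $\chi=q/(\delta-q)$ and $\lambda=\kappa\tau q/\chi$ solve \eqref{eq:system} with $W\equiv1$, and the resulting error is $M(t_*)$.

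If the infimum is not attained, it is the limit as $\alpha\to\infty$, namely $\E X^2$. Take $W\equiv1$ and $\chi\to0$ in Step 1, so that $r_\kappa(0)\to0$. The inequality
\[
\delta\tau^2-\sigma^2=\tau^2C(1)\le\E X^2+\tau^2r_\kappa(0)
\]
shows that $\tau$ stays bounded and that $\limsup\tau^2C(1)\le\E X^2$.
\end{proof}

\end{document}
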